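# Exact controllability of temperature and phase fractions in thin steel plates with analytic kinetics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cooling of a steel plate is modeled by a one-dimensional heat equation with latent heat, coupled with rate laws for $n$ phase fractions. The only control is a time-dependent heat transfer coefficient. For analytic rate laws and sufficiently thin plates, we prove that the temperature and all phase fractions can be steered exactly between symmetric analytic states, each of which is homogeneous or has a strictly concave temperature at the mid-plane. The hypotheses concern only $2n+1$ ordinary differential equations at the mid-plane. These must connect the data by a cooling curve with controllable linearization, along which two derivatives of the rates satisfy a sign change condition. Targets with concave temperature are reached by cooling alone; for homogeneous targets a slight reheating is allowed. For one phase with a Gaussian C-curve whose inflection points lie in the cooling range, reachability of such targets from homogeneous austenite reduces to one explicit inequality.

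**Keywords:** Multiphase steels; Exact controllability; Heat equation with memory

## 1 Introduction

The properties of a multiphase steel depend on the phase fractions that form while it is cooled. These develop inside the material, whereas the coolant acts only on the surface. Hömberg, Krumbiegel and Togobytska [9] describe the process by a heat equation coupled with a rate law for ferrite, and optimize the heat transfer coefficient. Their computation for a two-dimensional cross section aims at a uniform state with 85% ferrite at 660°C. The resulting ferrite fraction varies by about 17%. Optimality conditions do not tell whether such a target can be reached at all. We study this question for the profile across the thickness of a plate.

Linear theory suggests a negative answer. The phase fractions do not diffuse, and eliminating them gives a heat equation with memory. Ivanov and Pandolfi [10] and Guerrero and Imanuvilov [8] showed that memory obstructs boundary controllability. Souza and Vanlaere [18] recently proved negative results for space-dependent kernels and controls that leave out an open set. Chaves-Silva, Rosier and Zuazua [3] and Chaves-Silva, Zhang and Zuazua [4] restore controllability by moving the control region through the domain, and Kunisch and Souza [12] do so for nonlinear monodomain models. This is not possible inside a steel plate. Without memory, analytic states are known to be reachable: see Martin, Rosier and Rouchon [17] for the linear equation, and Laurent and Rosier [14] and Ervedoza and Tendani-Soler [7] for semilinear equations with small data.

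We show that the nonlinearity of the rate law removes the obstruction. Under conditions on a finite-dimensional system at the mid-plane, one scalar boundary control prescribes the whole temperature profile and $n$ phase profiles at once. The total changes of temperature and phase fractions need not be small. To our knowledge, this is the first exact controllability theorem for the full state of such a system with a fixed boundary control. The rates and the states must be analytic, the states must be symmetric and either homogeneous or strictly concave in temperature at the mid-plane, and the plate must be thin. We do not estimate the admissible thickness, and the spline rate law used in the computations of [9] is not covered.

We parametrize solutions by the mid-plane temperature, as in the flatness method [6, 13, 14], and add infinitely many fast oscillations to it. The square of an oscillation leaves a profile $\cosh \zeta x+\cos \zeta x$ in the phase fractions. Using quadratic terms and oscillating controls to recover lost directions is a known idea, see Agrachev and Sarychev [1] and the power series method of Coron and Crépeau [5]. The closest result is due to Beauchard and Marbach [2], who recover infinitely many directions for a specially constructed nonlinearity. Exponential series on polygons go back to Leont'ev [15], and the direction-dependent continuation that we use is related to Borel summation for the heat equation [16]. The main difficulty is that the above profiles represent holomorphic functions on a complex square on which the oscillations themselves are exponentially large. We overcome it by solving the nonlinear system along complex time paths.

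Section 2 contains the main theorem and the analysis of the state system. The control is constructed in Sect. 3. Section 4 treats dual phase steel.

## 2 The controllability problem

### 2.1 Problem formulation and assumptions

Let $\theta$ be the temperature and $f\in\mathbb R^n$ the vector of phase fractions in a plate $|x|<\ell$ that is cooled equally on both faces. After scaling, the model of [9] reads

$$f_t=G(\theta,f),\qquad \theta_t-\theta_{xx}=Lf_t\qquad\text{in }(-\ell,\ell)\times(0,T),\tag{1}$$

$$\mp\theta_x(\pm\ell,t)=u(t)\big(\theta(\pm\ell,t)-\theta_w\big),\qquad (\theta,f)(\cdot,0)=(\theta_{\rm in},f_{\rm in}).\tag{2}$$

Here the row vector $L$ contains the latent heats and $\theta_w$ is the constant coolant temperature. A *state* is a pair of even real analytic functions defined near $x=0$. It is *homogeneous* if both are constant, and it has a *hot core* if its temperature has a negative second derivative at $0$. For $u\in L^\infty(0,T)$, a continuous weak solution starting from a state is unique by the usual energy estimate. It is therefore even, and it is smooth for $|x|<\ell$ by interior regularity.

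At the mid-plane we set

$$y=\theta(0,\cdot),\quad \phi=f(0,\cdot),\quad \gamma=f_{xx}(0,\cdot)-G(y,\phi),\quad q=-\theta_{xx}(0,\cdot).$$

Differentiating the rate law twice in $x$ shows that every solution satisfies the *core system*

$$\dot y=LG-q,\qquad \dot\phi=G,\qquad \dot\gamma=G_f\gamma-(LG)\,G_\theta ,\tag{3}$$

with $G$ and its derivatives evaluated at $(y,\phi)$. We regard the cooling rate $q$ as its control. Each state has *core data* $(y,\phi,\gamma)\in\mathbb R^{2n+1}$. We write $E(t,s)$ for the fundamental matrix of $\partial_t-G_f$. A family of vectors *positively spans* a space if its nonnegative combinations fill that space.

**Assumptions**

(A1) $G:\mathcal O\to\mathbb R^n$ is real analytic on an open set $\mathcal O\subset\mathbb R^{1+n}$.

(A2) Each of the states $(\theta_{\rm in},f_{\rm in})$ and $(\theta_d,f_d)$ is homogeneous or has a hot core.

(A3) A continuous $q>0$ on $[0,T]$ steers (3) from the core data of the first state to those of the second, with $(y,\phi)\in\mathcal O$ and $y>\theta_w$. The linearization of (3) along this trajectory is controllable.

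(A4) Along this trajectory, each of the families $\{E(T,t)G_{\theta\theta}\}_{0<t<T}$ and $\{E(T,t)G_{\theta\theta\theta}\}_{0<t<T}$ positively spans $\mathbb R^n$.

For $n=1$, (A4) says that $G_{\theta\theta}$ and $G_{\theta\theta\theta}$ both change sign.

**Theorem 1** (Exact controllability) *Let* (A1)–(A4) *hold. There are $\ell_0,C>0$ such that for every $\ell\in(0,\ell_0]$ some $u\in L^\infty(0,T)$ with $-C\ell^3\le u\le C\ell$ yields a solution of* (1), (2) *with*

$$\theta(x,T)=\theta_d(x),\qquad f(x,T)=f_d(x)\qquad\text{for all }|x|\le\ell .$$

*If the target has a hot core, then $u\ge0$ can be achieved.*

*Remark* 1 The effect is nonlinear. Let $n=1$ and $G=a\theta-bf+c$ with $abL\ne0$. The mode $\cos(j\pi x/\ell)$ has the characteristic equation $(\lambda+j^2\pi^2/\ell^2-La)(\lambda+b)+Lab=0$, with roots $\lambda_j\neq-b$ tending to $-b$. If both end states are homogeneous, the entire function $\int_0^T e^{-\lambda t}\theta_x(\ell,t)\,dt$ vanishes at all $\lambda_j$. Hence no heat has been exchanged at all.

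### 2.2 Analysis of the state system

"Gevrey" will always mean Gevrey of order two, that is, $|v^{(j)}|\le C^{j+1}(2j)!$. Solutions of analytic ordinary differential equations with Gevrey inputs are Gevrey [11]. We put $D_\varrho=\{x\in\mathbb C:|x|<\varrho\}$.

We solve (1) with the data

$$\theta(0,t)=y(t),\qquad\theta_x(0,t)=0,\qquad f(\cdot,t_0)=f^0 .\tag{4}$$

For even $f^0$, the coefficients in $\theta=\sum\theta_jx^{2j}$ and $f=\sum f_jx^{2j}$ are determined by

$$\theta_0=y,\qquad \dot f_j=[x^{2j}]\,G(\theta,f),\qquad (2j+1)(2j+2)\theta_{j+1}=\dot\theta_j-L\dot f_j ,\tag{5}$$

where $[x^k]$ extracts a Taylor coefficient. Solutions that are analytic in $x$ are therefore unique. Moreover, $\theta(\cdot,t)$ is determined by $f(\cdot,t)$ and the Taylor series of $y$ at $t$.

**Lemma 1** *Every state is the value at $t=0$ of a unique formal power series solution of* (1) *in $(x,t)$. Its series $-\theta_{xx}(0,t)$ is the Taylor series of a Gevrey function, and vanishes if the state is homogeneous.*

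*Proof* The equations determine the series. The norm $\sum_{i,j}|\partial_x^i\partial_t^jv(0,0)|\,\varrho^i\varsigma^{2j}/(i+2j)!$ is submultiplicative. In this norm, $\int_0^t\partial_x^2$ and $\int_0^t$ are bounded by $(\varsigma/\varrho)^2$ and $\varsigma^2$. For $\varsigma\ll\varrho\ll1$, the integrated form of (1) is thus a contraction near the constant value of the state at $x=0$. This gives $|\partial_t^j\theta_{xx}(0,0)|\le C^{j+1}(2j)!$. By Borel's theorem in Gevrey classes, every such sequence is the sequence of derivatives at $0$ of a Gevrey function, see [17]. □

Let $\Gamma\subset\mathbb C$ be a polygonal path from $t_0$ to $t_1$ of length at most $2T$. A smooth function on $\Gamma$ is a sequence of continuous functions $v^{(j)}$ with $dv^{(j)}=v^{(j+1)}dt$. A *weight* is a continuous subadditive function $w:\mathbb C\to[0,\infty)$ with $w(0)=0$ and $\liminf_{\lambda\to\infty} w(\lambda)|\lambda|^{-1/2}>0$. Define

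$$|v|_{w,t}=\sup\big\{|P(\partial_t)v(t)|:\ P\text{ polynomial},\ |P|\le e^{w}\text{ on }\mathbb C\big\},\qquad\|v\|_w=\sup_{t\in\Gamma}|v|_{w,t}.$$

Finiteness of $\|v\|_w$ implies Gevrey bounds and defines a Banach space $\mathcal E_w$.

**Lemma 2**

(a) *$|v\tilde v|_{w,t}\le|v|_{w,t}|\tilde v|_{w,t}$.*

(b) *If $w\le\varrho|\lambda|^{1/2}$, then*

$$|v-v(t)|_{w,t}\le 4\varrho^2|v'|_{w,t},\qquad |v-v(t)|_{w,t}\le\sum_{j\ge1}\Big(\frac{e\varrho}{2j}\Big)^{2j}|v^{(j)}(t)| .$$

*In particular, $|v|_{w,t}\le e^{2\varrho^2/d}$ if $v$ is holomorphic and bounded by one on the disc of radius $d$ about $t$.*

(c) *Let $\mathsf h(x,\lambda)$ be entire with $|\mathsf h|\le Ce^{C|x|(1+|\lambda|^{1/2})}$. Let $w,w'$ be weights such that $A(x)=\sup_\lambda|\mathsf h(x,\lambda)|e^{w'(\lambda)-w(\lambda)}$ is bounded on a domain $D\ni0$. For $v\in\mathcal E_w$, the series $\mathsf h(x,\partial_t)v$ converges for small $x$. It extends to a holomorphic map $D\to\mathcal E_{w'}$ with norm at most $A(x)\|v\|_w$ at $x$.*

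*Proof* Let $|P|\le e^w$.

(a) By subadditivity, the polynomial $\tilde P(\lambda)=P(\lambda+\partial_t)\tilde v(t)$ is bounded by $e^{w(\lambda)}|\tilde v|_{w,t}$. By Leibniz' rule, $P(\partial_t)(v\tilde v)(t)=\tilde P(\partial_t)v(t)$.

(b) The polynomial $(P(\lambda)-P(0))/\lambda$ is bounded by $4\varrho^2e^w$. This is clear for $|\lambda|\ge\varrho^{-2}$ and follows from the maximum principle otherwise. By Cauchy's estimate, the $j$th coefficient of $P$ is at most $(e\varrho/2j)^{2j}$.

(c) By the Hahn–Banach and Riesz theorems there are measures $\mu_t$ on $\mathbb C$ with $v^{(j)}(t)=\int\lambda^jd\mu_t$ and $\int e^wd|\mu_t|=|v|_{w,t}$. The functions $\int\lambda^j\mathsf h(x,\lambda)\,d\mu_t$ are holomorphic on $D$, uniformly bounded in $t$, and obey the asserted bound. For small $x$ they equal the $t$-derivatives of the series. By Vitali's theorem and the identity theorem, they are independent of the choice of $\mu_t$ and form a smooth function on $\Gamma$ for each $x\in D$. □

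A *stadium* is a set $B=\{x\in\mathbb C:\operatorname{dist}(x,[-x_0,x_0])<\rho\}$ with $x_0\in\mathbb C$ and $\rho>0$. Let $|x|_B$ be its Minkowski functional, and set

$$w_B(\lambda)=\sup_{x\in B}|\operatorname{Re}(x\sqrt\lambda)|=|\operatorname{Re}(x_0\sqrt\lambda)|+\rho|\lambda|^{1/2}.$$

This is a weight, because $2(\operatorname{Re}(x_0\sqrt\lambda))^2=|x_0^2\lambda|+\operatorname{Re}(x_0^2\lambda)$ is subadditive. Let $\mathcal X_B$ be the Banach algebra of functions that are holomorphic from $\sigma B$ to $\mathcal E_{(1-\sigma)w_B}$ for every $\sigma\in(0,1)$ and have finite norm $\sup_{x\in B}\|v(x)\|_{(1-|x|_B)w_B}$. Put

$$\mathsf c(x,\lambda)=\cosh(x\sqrt\lambda),\qquad\mathsf s(x,\lambda)=\frac{\sinh(x\sqrt\lambda)}{\sqrt\lambda},\qquad\mathcal Dv(x)=\int_0^x\mathsf s(x-x',\partial_t)v(x')\,dx',$$

where the integral is taken along the segment. We have $|\mathsf c|\le e^{|x|_Bw_B}$ and $|\mathsf s|\le|x|e^{|x|_Bw_B}$. So $\mathsf c(\cdot,\partial_t)$ maps $\mathcal E_{w_B}$ to $\mathcal X_B$ with norm one. Using at each point its own weight, we also get

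$$\|\mathcal Dv(x)\|\le|x|^2\int_0^1\|v(sx)\|\,ds.\tag{6}$$

Fix a compact complex neighborhood $\mathcal K$ of the curve $(y,\phi)$ in (A3), such that $G$ is holomorphic near $\mathcal K$. A *reference curve* is a Gevrey pair $(\bar y,\bar\phi):\Gamma\to\mathcal K$ with $\bar\phi'=G(\bar y,\bar\phi)$. From now on, constants $C_*$ may depend on the Gevrey bounds of the reference curve, while $C$ and $\kappa$ do not.

**Lemma 3** *There is $\kappa>0$ with the following property. Let $B\subset D_\varrho$ be a stadium with $\varrho\le1/C_*$, and let*

$$d:=\|y-\bar y\|_{w_B}+\|f^0-\bar\phi(t_0)\|_{H^\infty(B)}<\kappa .$$

*Then* (1), (4) *has a solution with $\|\theta-\bar y\|_{\mathcal X_B}+\|f-\bar\phi\|_{\mathcal X_B}\le Cd+C_*\varrho^2$, which depends holomorphically on $(y,f^0)$. The derivative $\varphi$ of $f$ with respect to $f^0$ in the direction $\psi$ satisfies*

$$|\varphi(x,t_1)-E(x;t_1,t_0)\psi(x)|\le C|x|^2\int_0^1|\psi(sx)|\,ds,\tag{7}$$

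*where $E(x;\cdot,\cdot)$ is the fundamental matrix of $\partial_t-G_f(\theta,f)(x,\cdot)$.*

*Proof* Let $w\le\varrho|\lambda|^{1/2}$ be a weight. By Lemma 2(b), integration from $t_0$ is bounded by $C$ on $\mathcal E_w$. Also, the reference curve differs from its value at $t$ by at most $C_*\varrho^2$ in $|\cdot|_{w,t}$, and so do its fundamental matrix $\bar E=E(\cdot,t_0)$ and $\bar E^{-1}$. Expanding $G$ about $(\bar y(t),\bar\phi(t))$, we see that $(\vartheta,\varphi)\mapsto G(\bar y+\vartheta,\bar\phi+\varphi)$ is holomorphic and bounded by $C$ on a ball of fixed radius in $\mathcal E_w^{1+n}$. The rate law is equivalent to

$$\varphi=\bar E\Big(f^0-\bar\phi(t_0)+\int_{t_0}^t\bar E^{-1}\big[G(\bar y+\vartheta,\bar\phi+\varphi)-G(\bar y,\bar\phi)-G_f(\bar y,\bar\phi)\varphi\big]\Big).$$

This is a contraction in $\varphi$ on a small ball. Thus $\varphi$ is a holomorphic function of $(\vartheta,f^0)$ with Lipschitz constant $C$, for each $x$ and uniformly in $w$. The heat equation becomes

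$$\vartheta=\mathsf c(\cdot,\partial_t)(y-\bar y)+\mathcal D\big[\bar y'-LG(\bar y+\vartheta,\bar\phi+\varphi)\big].$$

By (6), this is a contraction in $\mathcal X_B$, holomorphic in the data.

Now let $(\vartheta,\varphi)$ denote the derivative in the direction $\psi$. By (6),

$$\|\vartheta(x)\|\le C|x|^2\int_0^1\big(|\psi(sx)|+\|\vartheta(sx)\|\big)ds .$$

Gronwall's lemma along the ray removes the last term. The left-hand side of (7) equals $|\int_\Gamma E(x;t_1,t)G_\theta\vartheta\,dt|$, which proves (7). □

The next result allows us to leave a homogeneous state by cooling alone.

**Lemma 4** *Let the initial state be homogeneous. For some $t_1>0$ there is an even solution of* (1) *on $(-1,1)\times[0,t_1]$ that starts from it and satisfies $\theta_x\le0$ for $x\geq0$. For $t>0$ it is a state with a hot core, and its core data are continuous at $t=0$.*

*Proof* Let $\varsigma$ be smooth, even, nondecreasing for $x>0$, zero on $[-1,1]$ and one for $x\geq2$. Solve (1) on $\mathbb R$ with the additional heat source $-\varsigma$.

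As observed in [7], the heat semigroup is bounded on the algebra of bounded continuous functions on $\mathbb R\cup\{|\operatorname{Re}x|+2|\operatorname{Im}x|\le1\}$ that are holomorphic inside the rhombus. Indeed, replace $[-1,1]$ in the heat integral by two segments through $x$. Then $|\operatorname{Im}(x-x')|\le\frac12|\operatorname{Re}(x-x')|$ on the whole contour. Picard iteration gives a solution within $O(t)$ of the initial state in this algebra.

On $x>0$, the function $Z=-\theta_x$ has zero initial and boundary values and solves

$$Z_t-Z_{xx}=\varsigma'+LG_\theta Z+LG_f\int_0^tE(x;t,s)\,G_\theta Z\,ds .$$

Let $Z_0(t)=\int_0^te^{s\Delta}\varsigma'\,ds$, with the Dirichlet semigroup of the half-line. This function is nonnegative and nondecreasing in $t$, and $e^{(t-s)\Delta}Z_0(s)\le Z_0(t)$. The Neumann series therefore gives $|Z-Z_0|\le CtZ_0$. Since $\partial_xZ_0(0,t)>0$, the claims follow. □

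## 3 Construction of the control

### 3.1 Finitely many Taylor coefficients

Given $y$ on $[0,T]$, solve (5) with $f(\cdot,0)=f_{\rm in}$. Put $q=LG(y,\phi)-\dot y$ and define $\alpha,\beta$ by

$$E(x;T,t)\,G_{\theta\theta}(\theta,f)(x,t)=\alpha(t)+\beta(t)x^2+O(x^4).\tag{8}$$

**Lemma 5** *There are finitely many disjoint compact intervals $I_i\subset(0,T)$ and open balls $U_i\subset\mathbb R^{2n}$ such that, for $v_i\in U_i$ and $b\in\mathbb R^{2n}$, the equation $\sum c_iv_i=b$ has a solution $0\le c_i\le C|b|$ depending continuously on $(v_i)$ and $b$.*

*For every odd $N\ge5$ there is a continuous family $y_p$, indexed by $p\in(\mathbb R^n)^{N+1}$ with $|p|\le p_*$, in a finite-dimensional space of Gevrey functions, with the following properties.*

(a) *$f(x,T)=f_d(x)+\sum_{j=0}^Np_jx^{2j}+O(x^{2N+2})$.*

(b) *At $0$ and $T$, $y_p$ has the Taylor series that Lemma 1 assigns to the two states. Moreover, $y_p>\theta_w$ and $(y_p,\phi_p)\in\mathcal K$.*

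(c) *$(\alpha,\beta)\in U_i$ on $I_i$. The restriction of $(y_p,\phi_p)$ to $I_i$ extends holomorphically, with values in $\mathcal K$, to a convex neighborhood of $I_i$ independent of $N$ and $p$.*

(d) *There is a compact interval $I\subset(0,T)$, containing all $I_i$, on which $q>0$ and outside which $y_p$ does not depend on $p$. For $p=0$, we have $q>0$ on $(0,T)$.*

*Proof* *Step 1: orders zero and one.* The end-point map of (3) is $C^1$ on an open subset of $L^1$. By (A3), it is a submersion already along $2n+1$ Gevrey directions with compact support in $(0,T)$, which may avoid any given finite set. Thus every sufficiently $L^1$-small change of $q$ can be compensated. Assumptions (A3) and (A4) are stable under such changes, apart from the sign of $q$.

In this way we first make $q$ Gevrey and positive on $(0,T)$, with the Taylor series of Lemma 1 at both ends. This is possible by (A2). Then (b) holds, and $f_0(T)$ and $f_1(T)$ have their target values.

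Choose disjoint finite sets $\mathcal T_2,\mathcal T_3\subset(0,T)$ on which the first and the second family in (A4), respectively, positively span. By another small change, make $q=1$ near $\mathcal T_2$ and $q=Q$ near $\mathcal T_3$. Since $\theta_1=-q/2$ and $f_1=(\gamma+G)/2$, the vector $(\alpha,\beta)$ has the form

$$\big(EG_{\theta\theta},\ -\varkappa\,q\,EG_{\theta\theta\theta}+O(1)\big),\qquad E=E(T,t),\tag{9}$$

with $\varkappa=1/2$. The bound $O(1)$ involves $q$ only through $\|q\|_{L^1}$, so it is independent of $Q$.

For $\varkappa>0$ and large $Q$, the vectors (9) at $\mathcal T_2\cup\mathcal T_3$ positively span $\mathbb R^{2n}$. Indeed, suppose that a unit covector is nonnegative on all of them. The points of $\mathcal T_3$ force its second component to be $O(1/Q)$, and then the points of $\mathcal T_2$ give a contradiction.

The matrix with these columns has full rank and a kernel vector with positive entries. For nearby matrices $\mathsf A$, the projection $\mathsf n$ of this vector onto $\ker\mathsf A$ remains positive. We take $c=\mathsf A^+b+C|b|\mathsf n$, where $\mathsf A^+$ is the pseudoinverse. This fixes the balls $U_i$, and short intervals $I_i$ around the chosen points.

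Given $N$, we repeat this construction at new points $\mathcal T_2',\mathcal T_3'$, with a value $Q'$ depending on $N$, and without changing $q$ on the $I_i$. All later changes will be changes of $y$. They are arbitrarily small in $W^{1,1}$ and compactly supported in $(0,T)$. They avoid the $I_i$ and part of each new interval of constancy. Hence (c) persists.

*Step 2: concentrated perturbations.* Fix $t_*$, and put $y_*=y(t_*)$ and $g=G(\cdot,\phi(t_*))$. Add to $y$ the function

$$v(t)=\varepsilon\,\zeta(t)\,\psi\big((t-t_*)/\delta\big).$$

Here $\zeta$ is a Gevrey cutoff equal to one near $t_*$, and $\psi$ is Gevrey, zero for $s\le0$ and constant for $s\geq1$. In the variables $t=t_*+\delta s$ and $x=\sqrt\delta\,\xi$, the system reads $f_s=\delta G$, $\theta_s-\theta_{\xi\xi}=\delta LG$. By (5), the change of $f_j(t_*+\delta)$ is $\delta^{1-j}H_j(\varepsilon,\delta)$, where $H_j$ is smooth up to $\delta=0$ and

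$$\sum_jH_j(\varepsilon,0)\xi^{2j}=\int_0^1\big(g(y_*+\varepsilon\Psi)-g(y_*)\big)ds,\qquad\Psi=\sum_j\psi^{(j)}(s)\frac{\xi^{2j}}{(2j)!}.$$

By induction in (5) and integration by parts, the first variation of $f_j(t)$ has the form $\sum_i a_i(t)v^{(i)}(t)+\int_0^tK(t,t')v(t')\,dt'$ with smooth coefficients. At $t_*+\delta$ this is $O(\varepsilon)$. The change of $f_j(t_*+\delta)$ therefore equals

$$O(\varepsilon)+\delta^{1-j}\varepsilon^2\big(A_j+\delta A_j'+\varepsilon A_j''+O(\delta^2+|\varepsilon|^2)\big).\tag{10}$$

*Orders two and three.* Let $\psi$ decrease from $0$ to $-1$, and put $Y=y_*+\varepsilon\psi$. Integration by parts gives

$$4!\,H_2(\varepsilon,0)=\int(g'Y''+3g''Y'^2)=2\int g''(Y)Y'^2,$$

$$6!\,H_3(\varepsilon,0)=\int(g'Y'''+15g''Y'Y''+15g'''Y'^3)=8\int g'''(Y)Y'^3 .$$

Let $a>0$ and $\delta\to0$. With $\varepsilon=a\delta^{1/2}$, the coefficient $f_2(T)$ changes in the limit by $\frac{a^2}{12}EG_{\theta\theta}\int\psi'^2$. With $\varepsilon=a\delta^{2/3}$, the coefficient $f_3(T)$ changes by $\frac{a^3}{90}EG_{\theta\theta\theta}\int\psi'^3$. In both cases the changes of the lower coefficients tend to zero.

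*Orders $2j$ and $2j+1$, $j\geq2$.* Let $\psi\neq0$ be a fixed function supported in $[0,1]$. Integrate the identity $(\partial_\xi^2-\partial_s)^k\Psi^2=2^k(\partial_\xi^k\Psi)^2$ at $\xi=0$ against $1$ and against $s$. With $\kappa_j=4^j\|\psi^{(j)}\|_{L^2}^2/(4j)!$, we obtain

$$[\xi^{4j}]\!\int\Psi^2ds=\kappa_j,\qquad[\xi^{4j+2}]\!\int\Psi^2ds=0,\qquad[\xi^{4j+2}]\!\int s\Psi^2ds=-\frac{\kappa_j}{2(4j+1)} .$$

Thus $A_{2j}=\frac12\kappa_jG_{\theta\theta}$ and $A_{2j+1}=0$. To first order in $\delta$, the slope $\dot y(t_*)$ enters the scaled problem only by adding $\delta\dot y(t_*)(s+\xi^2/2)$ to $\theta$. Hence

$$A'_{2j+1}=\frac{\kappa_j}2\,\frac{2j}{4j+1}\,\dot y(t_*)\,G_{\theta\theta\theta}+\text{terms depending only on }j\text{ and }(y,f_0,f_1)(t_*).$$

Take $\varepsilon=a\delta^{j-1/2}$. By (10), the limiting change of $(f_{2j},f_{2j+1})$ is $a^2(A_{2j},A'_{2j+1})$, and the lower coefficients do not change. By (5), this change is carried to time $T$ by a block triangular linear system with diagonal blocks $G_f$. Its off-diagonal block is affine in $\theta_1$ and $f_1$, hence bounded in $L^1$. The result is $\frac12a^2\kappa_j$ times a vector (9) with $\varkappa=2j/(4j+1)$. We fix $Q'$ so large that these vectors at $\mathcal T_2'\cup\mathcal T_3'$ positively span $\mathbb R^{2n}$ for every $j$ with $5\le 2j+1\le N$.

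*Step 3: induction.* Suppose that the coefficients of $f(\cdot,T)$ up to some order have their target values, and depend submersively on finitely many Gevrey directions added to $y$. Step 1 gives this for order one.

To treat the next order, or the next pair, insert the perturbations of Step 2 at unused points near $\mathcal T'_2\cup\mathcal T'_3$. By positive spanning, the limit map for $\delta\to0$ attains the target with positive amplitudes $a$, and it is a submersion there. The maps are holomorphic in the old parameters and the amplitudes, and (10) is locally uniform for complex values of these. So the convergence is in $C^1$, and the implicit function theorem completes the induction step for small $\delta$.

In every case $v\to0$ in $W^{1,1}$ and $\dot v\le o(1)$, so $q$ stays positive on compact subintervals of $(0,T)$. Near the ends, $(y,\phi)$ is unchanged once $f_0(T)$ is matched. At order $N$, a local right inverse of the submersion gives $y_p$. □

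In what follows, the reference curves are $(y_p,\phi_p)$. Constants $C$ may depend on the $I_i$, their neighborhoods and the $U_i$, but not on $N$. Constants $C_*$ may depend on $N$.

### 3.2 Exponential series on squares

Let $|\xi|_\infty=\max(|\operatorname{Re}\xi|,|\operatorname{Im}\xi|)$ and $S_r=\{|\xi|_\infty<r\}$, and put

$$e_k(\xi)=\cosh k\xi+\cos k\xi .$$

**Lemma 6** *Let $1\le r\le2$.*

(a) *Finite sums over $k\geq1$ satisfy $\|\sum c_ke_k\|_{L^2(\partial S_r)}^2\le C\sum|c_k|^2e^{2rk}$.*

(b) *Every even function $F$ that is holomorphic near $\bar S_r$ can be written in $S_r$ as $F=H+\sum_{k\ge0}(a_k+b_k\xi^2)e_k$, where $H$ is even and*

$$\|H\|_{H^\infty(D_3)}^2+\sum(|a_k|^2+|b_k|^2)e^{2rk}\le C\|F\|^2_{L^2(\partial S_r)} .$$

(c) *Given $K$ and $\varepsilon>0$, the following holds for all large $N$. Every even $H\in H^\infty(D_3)$ can be written in $S_2$ as $H=P+\sum_{k\ge K}(a_k+b_k\xi^2)e_k$, where $P$ is an even polynomial of degree at most $2N$ and $\sum(|a_k|^2+|b_k|^2)e^{4k}\le\varepsilon^2\|H\|^2$.*

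*The decompositions are given by bounded linear maps and preserve reality.*

*Proof* (a) By symmetry it suffices to consider $\sum c_ke^{k\xi}$. Use Parseval's identity on the vertical sides and Hilbert's inequality on the horizontal sides.

(b) Write $F=F_1+\xi^2F_2$ with $F_1=\frac12(F(\xi)+F(i\xi))$. Both $F_1$ and $F_2$ are holomorphic and invariant under $\xi\mapsto i\xi$. By Cauchy's formula,

$$F_l(\xi)=\sum_{j=0}^3\frac1{2\pi i}\int_{r-ir}^{r+ir}\frac{F_l(z)\,dz}{z-i^j\xi}.$$

For $\operatorname{Re}s>0$, the function $1/s-\sum_{k\ge0}e^{-ks}$ equals $1/s-1/(1-e^{-s})$, which is holomorphic for $|s|<2\pi$. Since $2\sqrt2+3<2\pi$, this part contributes to $H$. The coefficient of $e_k$ is $\frac1{\pi i}\int F_l(z)e^{-kz}dz$, and Bessel's inequality applies.

(c) Subtract from $H$ its Taylor polynomial of degree $2N$. The remainder is at most $C(8/9)^N\|H\|$ on $\partial S_2$. Apply (b) to it with $r=2$, and collect the $H^\infty(D_3)$ part and the terms with $k<K$ in a function $\mathcal AH$. Then $\|\mathcal A\|\le C_K(8/9)^N$. Repeat the procedure with $\mathcal AH$, and sum the resulting geometric series. □

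### 3.3 Wave packets

We use a small length $R$ and levels $m\geq m_0$, with

$$k_m=m^{20},\qquad r_m=1+m^{-1/2},\qquad\delta_m=m^{-2},\qquad\eta_m=\sum_{j=2}^m(r_{j-1}-r_j)k_j,\qquad\omega_k=\frac{k^2}{2R^2}.$$

The group $\mathcal G_m=\{k\in\mathbb N:k_m\le k<k_{m+1}\}$ has $O(m^{19})$ elements, whereas $\eta_m\sim m^{39/2}/39$. For a sequence $c$, put $|c|_m^2=\sum_{k\in\mathcal G_m}|c_k|^2e^{2r_mk}$. Throughout, $m_0$ is large independently of $N$, and $R\le1/C_*$.

In each $I_i$, choose disjoint compact *slots* $J_{im}$ of length $\delta_m$, $m\geq m_0$. Let $\chi_0$ be the positive multiple of $\exp(-s^{-4}-(1-s)^{-4})$ on $(0,1)$ with $\int\chi_0^2=1$, extended by zero. On a slot $J=[t_J,t_J+\delta_m]$, put $\chi(t)=\chi_0((t-t_J)/\delta_m)$. A *packet of level $m$* is a function

$$v(t)=\chi(t)\sum_{k\in\mathcal G_m}\Big(\frac{2c_k}{\delta_m}\Big)^{1/2}\big(e^{i\omega_kt}+e^{-i\omega_kt}\big),\qquad c_k\geq0,\quad|c|_m\le R^8e^{-\eta_m}.\tag{11}$$

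At a fixed level we abbreviate $\omega=\omega_{k_m}$, $\delta=\delta_m$ and $r=r_m$, and let $\nu$ run through $\pm\omega_k$, $k\in\mathcal G_m$. Then $\omega$ is large, $\omega\le|\nu|\le2\omega$ and $\delta\geq\omega^{-1/20}$. The square $S_r$ enters through the identity

$$|\operatorname{Re}(x\sqrt{i\omega_k})|+|\operatorname{Re}(x\sqrt{-i\omega_k})|=k|\xi|_\infty,\qquad x=R\xi.\tag{12}$$

We also use the weight $\tau(\lambda)=\min(|\lambda|^{1/2},|\lambda|\omega^{-1/2})$. The square root of $i\nu+\lambda$ nearest to $\sqrt{i\nu}$ lies within $\tau(\lambda)$ of it. Hence

$$|\operatorname{Re}(x\sqrt{i\nu+\lambda})|\le|\operatorname{Re}(x\sqrt{i\nu})|+|x|\tau(\lambda).\tag{13}$$

For $|h|\le\omega^{-1/4}$, let $J^h$ be the trapezoidal path with the end points of $J$, whose middle part lies on $\operatorname{Im}t=h$ and whose sides meet the real axis at the angle $\pi/20$.

**Lemma 7**

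(a) *On $J$ we have $\|\chi\|_{13R\tau}+\delta\|\chi'\|_{13R\tau}\le C$. On $J^h$ we have $\|\chi e^{i\nu t}\|_{w_B}\le Ce^{w_B(i\nu)-\nu h}$ for every stadium $B\subset D_{4R}$.*

(b) *Let $B$ be a stadium with $x_0\in R\bar S_r$ and $\rho\le\omega^{-1/2}$. There is $h$ such that, on $J^h$,*

$$\|v\|_{w_B}\le e^{Cm^{19}}|c|_m^{1/2}\le R^4e^{-\eta_m/3}.\tag{14}$$

*The same bound holds on $J$ for $B=D_{R/2}$.*

*Proof* (a) Let $t\in J^h$ have distance $d$ from the nearer end point. For an absolute constant $c_0>0$, the function $\chi$ is holomorphic and bounded by $C\exp(-c_0(\delta/d)^4)$ on the disc of radius $c_0d$ about $t$. The same is true of $\delta\chi'$.

If $d\geq10\omega^{-1/4}$, then $\operatorname{Im}t=h$. We have $13R\tau\le b|\lambda|$ with $b=13R\omega^{-1/2}$. So the $j$th coefficient of an admissible polynomial is at most $(eb/j)^j$, and $|\chi|_{13R\tau,t}\le C\sum_j(eb/(c_0d))^j\le C$.

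If $d<10\omega^{-1/4}$, Lemma 2(b) gives

$$|\chi|_{13R\tau,t}\le C\exp\big(C/d-c_0(\delta/d)^4\big)\le C\exp(-\omega^{4/5}/C),$$

which outweighs $e^{|\nu h|}\le\exp(2\omega^{3/4})$. The same bounds hold for $\delta\chi'$. Finally, (13) yields $|\chi e^{i\nu\cdot}|_{w_B,t}\le|e^{i\nu t}|\,e^{w_B(i\nu)}|\chi|_{4R\tau,t}$.

(b) Choose $h=(w_B(i\omega)-w_B(-i\omega))/(2\omega)=O(R\omega^{-1/2})$. For $\nu=\pm\omega$, the two exponents in (a) then coincide, and they are at most $rk_m/2+1$ by (12). Across $\mathcal G_m$ they vary by $O(m^{19})$. This proves (14), since $m^{19}=o(\eta_m)$. For $B=D_{R/2}$ we simply have $w_B(\pm i\omega_k)\le k/2$. □

Let $(\alpha_J,\beta_J)=\delta^{-1}\int_J\chi^2(\alpha,\beta)\,dt$, computed for $y_p$. This vector lies in $U_i$ if $J\subset I_i$.

**Lemma 8** *Let $y$ be the sum of $y_p$ and packets of levels at most $m$ on distinct slots, and let $f(\cdot,0)=f_{\rm in}$. Then $f(R\xi,T)$ extends holomorphically to a neighborhood of $\bar S_{r_m}$, continuously in $p$ and in the packet coefficients. Adding a packet* (11) *of level $m$ on a free slot $J$ changes this function by*

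$$(\alpha_J+\beta_JR^2\xi^2)\sum_{k\in\mathcal G_m}c_ke_k(\xi)+\mathcal R(\xi),$$

*where*

$$\|\mathcal R\|_{L^2(\partial S_{r_m})}\le\big(CR^2m^{-8}+C_*R^4\big)|c|_m+Ce^{-k_m/R}.\tag{15}$$

*Proof* *Step 1: continuation.* Fix $x_0\in R\bar S_r$, and let $B\subset D_{4R}$ be the stadium with $\rho=\omega^{-1/2}$. It satisfies the hypothesis of Lemma 7(b) at every level up to $m$. Replace each occupied slot in $[0,T]$ by the corresponding path $J^h$. Lemma 3 gives a solution on $B$ along the new path. It also gives a solution on $D_{R/2}$ along $[0,T]$.

These solutions have the same Taylor coefficients in $x$ at real times outside the slots. To see this, multiply all packets by $z\in\mathbb C$, $|z|\le1$. For small $z$, the solutions of (5) are holomorphic in $t$ between the two paths, and Cauchy's theorem applies. Both solutions are holomorphic in $z$, so the identity persists up to $z=1$.

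The stadia are convex and contain $0$. Hence $f(\cdot,T)$ extends to their union, with a uniform bound. Continuity in the parameters follows from (5) and Vitali's theorem.

*Step 2: nonresonant terms.* Let $f^0\in H^\infty(B)$ be the phase profile at $t_J$. Let $F(v)\in H^\infty(B)$ be the profile at $t_J+\delta$ produced by $y_p+v$. By Lemma 3, $F$ is bounded and holomorphic on a ball of fixed radius in $\mathcal E_{w_B}$, along every path $J^h$. Its first and second derivatives $F_\nu$ and $F_{\nu\nu'}$ at $0$, in the directions $\chi e^{i\nu t}$, do not depend on $h$, as in Step 1. Lemma 7(a) gives

$$\|F_\nu\|\le Ce^{w_B(i\nu)-\nu h},\qquad\|F_{\nu\nu'}\|\le Ce^{w_B(i\nu)+w_B(i\nu')-(\nu+\nu')h}.$$

We choose $h=\pm\omega^{-1/4}$ separately for each term. Then $\|F_\nu\|\le C\exp(C\omega^{1/2}-\omega^{3/4})$, so the linear terms contribute at most $e^{-k_m/R}$. For $k\ne k'$ we have $|\omega_k-\omega_{k'}|\geq|k-k'|\omega^{1/2}$ and, by (12),

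$$w_B(i\omega_k)+w_B(-i\omega_{k'})\le r(k+k')/2+C|k-k'| .$$

Consequently $\|F_{\nu\nu'}\|\le C\exp(r(k+k')/2-\omega^{1/4}/2)$ whenever $\nu+\nu'\neq0$, where $|\nu|=\omega_k$ and $|\nu'|=\omega_{k'}$. These terms contribute at most $CR^4|c|_m$. On the path of Lemma 7(b), the Taylor remainder of third order is at most $C\|v\|_{w_B}^3\le CR^4|c|_m$. Thus, uniformly on $B$,

$$F(v)-F(0)=\sum_k\frac{2c_k}\delta F_{\omega_k,-\omega_k}+O\big(R^4|c|_m+e^{-k_m/R}\big).\tag{16}$$

*Step 3: resonant terms.* We now work on the real slot, around the solution with $v=0$. Apply Lemma 3 along segments starting at $t_J$, and use Lemma 5(c). This shows that the solution is holomorphic in $t$ and bounded by $C$ in a neighborhood of $J$ of fixed width, for all $x\in B$. By Lemma 2(b), the first and second derivatives of $G$ along it, and $E(x;\cdot,t_J)^{\pm1}$, are bounded by $C$ in all norms below.

Put $\mu=\sqrt{i\nu}$ and $\sigma=R\omega^{-1/2}\delta^{-1}$. Write the first variation of $(\theta,f)$ as $e^{i\nu t}(V,W)$. Then

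$$V=\mathsf c(x,i\nu+\partial_t)\chi-\int_0^x\mathsf s(x-x',i\nu+\partial_t)\,L(G_\theta V+G_fW)(x')\,dx',$$

$$W(x,t)=\int_{t_J}^te^{-i\nu(t-s)}E(x;t,s)\,(G_\theta V)(x,s)\,ds .$$

We solve these equations among functions that vanish to infinite order at $t_J$, in the norm

$$\|V\|_\circ=\sup_{x\in B}e^{-|\operatorname{Re}\mu x|}\,\|V(x)\|_{(13R-3|x|)\tau}.$$

On such functions, convolution with $e^{-i\nu t}$ commutes with $\partial_t$. Factoring $E(x;t,s)$ through $t_J$ thus gives $\|W\|_\circ\le C\|V\|_\circ$. Next, (13) implies

$$|\mathsf s(x,i\nu+\lambda)|\le C\omega^{-1/2}e^{|\operatorname{Re}\mu x|+3|x|\tau(\lambda)} .$$

Here we use $|i\nu+\lambda|\geq\omega/2$ if $|\lambda|\le\omega/2$, and $|x|\le\omega^{-1/2}e^{2|x|\tau(\lambda)}$ otherwise. So the integral operator in the equation for $V$ has norm at most $CR\omega^{-1/2}$. Moreover,

$$\mathsf c(x,i\nu+\lambda)=\cosh\mu x+\frac{x\lambda}2\int_0^1\mathsf s(x,i\nu+s\lambda)\,ds .$$

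Lemmas 2(c) and 7(a) now yield $\|V-\chi\cosh\mu x\|_\circ\le C\sigma$. Since $|\lambda|\le CR^{-1}\omega^{1/2}e^{R\tau(\lambda)}$, it follows that $|V_t|\le C\delta^{-1}e^{|\operatorname{Re}\mu x|}$. An integration by parts then gives

$$|W|\le C(\omega\delta)^{-1}e^{|\operatorname{Re}\mu x|}\le C\sigma e^{|\operatorname{Re}\mu x|}.$$

Let $(V^\pm,W^\pm)$ belong to $\nu=\pm\omega_k$, and put $\Xi=G''[(V^+,W^+),(V^-,W^-)]$. The product of the two hyperbolic cosines is $\frac12e_k(\xi)$. By (12), we have pointwise

$$\Xi=\tfrac12G_{\theta\theta}\,\chi^2e_k(\xi)+O\big(\sigma e^{k|\xi|_\infty}\big).$$

Also, $\Xi$ is bounded by $C$ in the norm obtained from $\|\cdot\|_\circ$ on replacing $|\operatorname{Re}\mu x|$ by $k|\xi|_\infty$. The mixed second variation solves

$$\varphi_t=G_\theta\vartheta+G_f\varphi+\Xi,\qquad\varphi(t_J)=0,\qquad\vartheta=-\mathcal D(L\varphi_t).$$

From $|\lambda|^{1/2}\le\frac12\omega^{1/2}+2\tau$ we get $|\mathsf s(x,\lambda)|\le|x|\exp(\frac12k|\xi|_\infty+2|x|\tau)$. Hence $\mathcal D$ is bounded by $C(R/k)^2\le C\sigma$ in the last norm, and $|\vartheta|\le C\sigma e^{k|\xi|_\infty}$. We conclude that, on $B$,

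$$\frac2\delta F_{\omega_k,-\omega_k}=\frac{e_k(\xi)}\delta\int_J\chi^2E(x;t_J+\delta,t)\,G_{\theta\theta}\,dt+O\big(\sigma e^{k|\xi|_\infty}\big).\tag{17}$$

*Step 4: transport to time $T$.* Apply (7) to $\psi=F(v)-F(0)$ on the rest of the path. The change of $f(x_0,T)$ is

$$E(x_0;T,t_J+\delta)\,\psi(x_0)+O\Big(R^2\int_0^1|\psi(sx_0)|\,ds+\|\psi\|_{H^\infty(B)}^2\Big).$$

Insert (16) and (17). We have $\int_0^1e^{skr}ds\le e^{kr}/k$, $\sum c_ke^{kr}\le k_m^{1/2}|c|_m$ and $\sigma k_m^{1/2}\le CR^2m^{-8}$. So all error terms are bounded by the right-hand side of (15).

The main term is $\sum c_ke_k(x_0/R)$ times $\delta^{-1}\int_J\chi^2E(x_0;T,t)G_{\theta\theta}\,dt$. By (14) and Lemma 3, removing the other packets changes this factor by at most $CR^4$. Without packets, $E$ does not depend on the path, and the factor equals $\alpha_J+\beta_Jx_0^2$ up to $C_*R^4$, by (8). It remains to integrate over $x_0/R\in\partial S_r$ and to use Lemma 6(a). □

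### 3.4 Proof of Theorem 1

If the initial state is homogeneous and the target has a hot core, we first follow the solution of Lemma 4 for a short time $t_1$. For small $\ell$ this requires a control with $0\le u\le C\ell$. The end-point map of (3) is a submersion, so (A3) and (A4) hold on $[t_1,T]$ for the state reached. In this case we may therefore assume that both states have a hot core.

We choose $m_0$ first, then $N$, and finally $R$. Put $K=k_{m_0}$ and $\varepsilon_m=R^{2N+1}e^{-\eta_m}$. Let $\mathcal Z$ be the set of pairs $(p,z)$ with $z=(a_k,b_k)_{k\geq K}$, $a_k,b_k\in\mathbb R^n$, such that

$$|p|\le p_*,\qquad |z|_m\le\varepsilon_m\quad\text{for all }m\geq m_0 .$$

It is convex and compact in the product topology. For $(p,z)\in\mathcal Z$ and $k\in\mathcal G_m$, Lemma 5 provides $c_{ik}\geq0$ with

$$\sum_ic_{ik}\,(\alpha_{J_{im}},\beta_{J_{im}})=(a_k,R^{-2}b_k),\qquad|(c_{ik})_k|_m\le CR^{-2}\varepsilon_m .$$

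Since $N\geq5$, these numbers define packets on the slots $J_{im}$. Let $y$ be the sum of $y_p$ and all these packets. By (14), the sum converges in $\mathcal E_{w_B}$ on $[0,T]$ for $B=D_{R/2}$. Lemma 3 gives a real, even solution on $D_{R/2}\times[0,T]$, which is the limit of the solutions for the partial sums.

Add the packets one at a time, in order of increasing level. For $|\xi|<1/2$, Lemmas 5 and 8 give

$$f(R\xi,T)-f_d(R\xi)=\sum_{j=0}^Np_jR^{2j}\xi^{2j}+\sum_{k\geq K}(a_k+b_k\xi^2)e_k+\mathcal R_*+\sum_{m\geq m_0}\mathcal R_m ,\tag{18}$$

where

$$\|\mathcal R_*\|_{H^\infty(D_3)}\le C_*R^{2N+2}\le R^{2N+1},\qquad\|\mathcal R_m\|_{L^2(\partial S_{r_m})}\le(Cm_0^{-8}+C_*R)\,\varepsilon_m .$$

Expand $\mathcal R_m$ by Lemma 6(b) with $r=r_m$, and call its coefficients $z^{(m)}$. To compare different levels, put $l_m(k)=\eta_m+r_mk$. Then

$$l_j(k)-l_{j-1}(k)=(r_{j-1}-r_j)(k_j-k).$$

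Since $(r_{j-1}-r_j)(k_j-k_{j-1})\geq1$, we have $l_m(k)\geq l_{m'}(k)+|m-m'|-1$ for $k\in\mathcal G_{m'}$. Therefore

$$|z^{(m)}|_{m'}\le(Cm_0^{-8}+C_*R)\,e^{-|m-m'|}\,\varepsilon_{m'} .$$

We fix $m_0$, independently of $N$, so that $\sum_m|z^{(m)}|_{m'}\le\varepsilon_{m'}/2$ for all $m'$ once $R$ is small.

Collect $\mathcal R_*$, the $H^\infty(D_3)$ parts of all $\mathcal R_m$, and their terms with $k<K$ in one function $H$. Then $\|H\|_{H^\infty(D_3)}\le C_KR^{2N+1}$, with $C_K$ independent of $N$. Fix an odd $N\geq5$ for which Lemma 6(c) holds with $\varepsilon=1/(2C_K)$. Since $\eta_m\le(2-r_m)k_m$, the coefficients $z^H$ of $H$ satisfy $|z^H|_m\le\varepsilon_m/2$. Write the polynomial part of $H$ as $\sum_{j\le N}\hat p_jR^{2j}\xi^{2j}$. Then $|\hat p|\le C_*R\le p_*$ for small $R$.

Set $\hat z=z^H+\sum_mz^{(m)}$ for $k\geq K$. We have shown that $(p,z)\mapsto-(\hat p,\hat z)$ maps $\mathcal Z$ into itself. This map is continuous, because each $\mathcal R_m$ depends continuously on finitely many coordinates and the sums converge uniformly. By the Schauder–Tychonoff theorem it has a fixed point. There the right-hand side of (18) vanishes, so $f(\cdot,T)=f_d$ on $D_{R/2}$.

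The packets vanish near $0$ and $T$. Lemma 5(b) and (5) therefore give $\theta(\cdot,0)=\theta_{\rm in}$ and $\theta(\cdot,T)=\theta_d$. On $I$, the packets change $q$ by at most $CR^2$, by (14), so $q$ remains positive there. Outside $I$, the pair $(y,\phi)$ coincides with that for $p=0$, because $\phi$ has the same end values. Hence $q\geq0$ on $[0,T]$, with $\min q>0$ if both states have a hot core.

The solution is now fixed. For small $\ell$ define

$$u(t)=\frac{-\theta_x(\ell,t)}{\theta(\ell,t)-\theta_w}=\frac{\ell\,q(t)}{y(t)-\theta_w}+O(\ell^3).$$

The restriction of $(\theta,f)$ to $|x|\le\ell$ solves (1), (2), and $u$ has the stated bounds. □

## 4 Application to dual phase steel

Let $n=1$ and $L>0$, and consider the ferrite rate law

$$G(\theta,f)=g(\theta)(1-f),$$

where the C-curve $g>0$ is real analytic. We start from homogeneous austenite $(\theta_{\rm in},0)$. The target is a state that is homogeneous or has a hot core, with $\theta_w<\theta_d(0)<\theta_{\rm in}$ and $0<f_d(0)<1$. Put

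$$\Lambda=\frac1{Lf_d(0)}\Big(g(\theta_d(0))-g(\theta_{\rm in})-\frac{f_d''(0)}{1-f_d(0)}\Big).$$

**Theorem 2** *In this setting the following holds.*

(a) *If each of $g'-\Lambda$, $g''$ and $g'''$ takes both signs on $(\theta_d(0),\theta_{\rm in})$, then the conclusion of Theorem 1 holds for some $T>0$.*

(b) *Let $g(\theta)=g_0\exp(-(\theta-\theta_N)^2/(2s^2))$ with $\theta_d(0)<\theta_N-s<\theta_N+s<\theta_{\rm in}$. If*

$$|\Lambda|<\frac{g_0}{s\sqrt e},\tag{19}$$

*then for some $T>0$ the target is reachable in all sufficiently thin plates. Otherwise it is not reachable for any thickness, any time and any $u\in L^\infty(0,T)$.*

*Proof* For $\tilde\gamma=\gamma/(1-\phi)$, system (3) gives $\dot{\tilde\gamma}=-Lg'(y)\dot\phi$. A trajectory with the required end values of $y$ and $\phi$ thus has the required end value of $\gamma$ if and only if

$$\frac1{f_d(0)}\int_0^Tg'(y)\,\dot\phi\,dt=\Lambda .\tag{20}$$

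(a) Consider smooth functions $Y$ on $[0,f_d(0)]$ with $Y'<0$ that run from $\theta_{\rm in}$ to $\theta_d(0)$. They form a convex set. The mean of $g'(Y)$ comes arbitrarily close to every value of $g'$ in this range, so it equals $\Lambda$ for some $Y$. Solve $\dot\phi=G(Y(\phi),\phi)$ until $\phi=f_d(0)$, and put $y=Y(\phi)$. Then $q=LG-\dot y>0$ and (20) holds. So does (A4).

Suppose that the linearization is not controllable. Then there is a nonzero adjoint state $(0,a(t),b)$ in the variables $(y,\phi,\tilde\gamma)$, with $b$ constant. The Hamiltonian $\mathcal H=g(y)(1-\phi)(a-bLg'(y))$ satisfies $\mathcal H_y=0$ along the trajectory and is therefore constant. The equation $\mathcal H_y=0$ reads

$$\mathcal H\,g'=bL\,g^2(1-\phi)\,g'' .$$

Neither $g'$ nor $g''$ vanishes identically, so both $b$ and $\mathcal H$ are nonzero. As a function of the temperature, $g'$ then solves a linear homogeneous differential equation and has no zero. Hence $g''$ has no zero either, a contradiction. Theorem 1 applies.

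(b) The extreme values $\pm g_0/(s\sqrt e)$ of $g'$ are attained at $\theta_N\mp s$. So (19) implies the hypotheses of (a). Conversely, every solution that reaches the target satisfies (20) with $\dot\phi>0$. Since $|g'(y(0))|<\max|g'|$, this gives (19). □

For $L=0$, the same computation gives $\dot{\tilde\gamma}=0$. A uniform ferrite fraction then requires $g(\theta_d(0))=g(\theta_{\rm in})$. It is thus the latent heat that opens a whole range of final temperatures to uniform targets.

*Remark* 2 The assumptions can be met for every $n$. Let $G=(g_1(\theta),\dots,g_n(\theta))$ consist of Gaussians of equal width with distinct centers, let $L$ have positive entries, and let $y>\theta_w$ decrease through a sufficiently long interval. No nontrivial combination of the $g_i''$, or of the $g_i'''$, has one sign on $\mathbb R$, because its integral vanishes. By compactness this gives (A4). If the linearization of (3) were not controllable, then $a\cdot G-(LG)(b\cdot G')$ would be constant for some $(a,b)\neq0$. The different rates of decay at infinity exclude this. So Theorem 1 applies to all states in (A2) with the core data of the ends of such a trajectory.

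## 5 Conclusions

For analytic kinetics and thin plates, we have reduced the exact control of the temperature and of all phase profiles to conditions on a finite-dimensional system at the mid-plane. Under (A1)–(A4), an exactly uniform microstructure is obtained at the final time by cooling alone if the final temperature has a hot core. If a slight reheating is allowed, the temperature can be made uniform as well. The plate then remains homogeneous as long as it is insulated.

The proof gives no useful value of $\ell_0$, so it does not decide the question for a strip of given industrial thickness. It also leaves open rate laws that are only piecewise analytic and the two-dimensional cross sections with a nonuniform spray profile considered in [9].
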